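# SGD Noise Changes the Gradient Power Law of Wide Batch Normalized Residual Networks with a Fixed Shift Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of gradient propagation in batch normalized residual networks usually take all residual branches to be equally strong. Training does not leave them so, since a branch with a larger gradient takes larger steps. We determine the gradient profile produced by this feedback in a solvable setting. The layers are fully connected, each normalization shift is a fixed multiple of the magnitude of its gain, and SGD is run on fresh Gaussian inputs with independent Gaussian targets. The width tends to infinity, and the normalization constant $\varepsilon$ to zero, before the number of steps grows.

At standard initialization, the gradient variance at block $L$ decays like $L^{-\kappa}$ with $\kappa>1$. We prove that, if the squared learning rates are not summable, the profile converges to one with exponent $\kappa/(1+\kappa)$. For two-layer branches, zero shift and large batches, the exponent falls from $2.15$ to $0.68$. In the limit, the average gradient variance over a scale (a stage of blocks) is at most $1+\kappa$ times that of its last block, at every depth. For small steps, we also describe the transition in the last scale by matching bounds that are uniform in depth and time.

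## 1. Introduction

Batch normalization (BN) (Ioffe and Szegedy, 2015) and residual branches (He et al., 2016) are the standard tools for training very deep networks by stochastic gradient descent (SGD). BN standardizes each feature across the batch, and then applies a gain $\gamma$ and a shift $\beta$. A residual network is divided into scales, and each block of a scale adds the output of its branch to a running sum.

Panigrahi, Chen and Kuo (2018) studied how the two tools together control the backpropagated gradient. Up to constant factors, their bound for block $L$ of a scale has the form

$$
\frac{Var(\Delta y_{L-1})}{Var(\Delta y_L)}\le 1+\text{const}\cdot\frac{\text{strength of branch }L}{\text{total strength of the earlier branches}}, \tag{1}
$$

where $\Delta y_L$ is the gradient at the output of the block and strength means weight variance. They took $\beta/\gamma$ to be constant and all strengths to be about equal, and arrived at the factor $L/(L-1)$. Their experiments show a rise within each scale and a dip between scales, both of which persist during training.

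The strengths in (1) determine the gradients, but the gradients also change the strengths. We therefore ask: **which gradient profile results when the branch strengths are the ones that SGD itself produces?**

We answer this question for infinitely wide, fully connected networks with a fixed shift ratio, trained on Gaussian inputs and random targets. This setting isolates the effect of gradient noise. Our first contribution is an exact recursion for the strengths and the gradient variances along the SGD trajectory. It needs no independence assumption inside the network. Our second contribution is its solution. Training replaces the initial exponent $\kappa>1$ by $\kappa/(1+\kappa)<1$. In particular, take two-layer branches, zero shift and batch size at least 8. Then the inequality

$$
Var(\Delta y_{L-1})\le \frac{L}{L-1}\,Var(\Delta y_L) \tag{2}
$$

fails at every block $L\ge2$ at standard initialization, and holds at every such block in the limit of long training.

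Sec. 2 reviews earlier work. Sec. 3 presents the model and the recursion. Sec. 4 solves the recursion within a scale, and Sec. 5 compares different scales. Sec. 6 concludes. The proofs are in the appendices.

## 2. Review of Related Work

Gradient propagation at initialization is well studied. Yang et al. (2019) computed the exponential growth rate of gradients in wide BN networks without shortcuts. With shortcuts, the forward variance grows linearly in depth (Balduzzi et al., 2017; De and Smith, 2020), and Labatie (2019) showed that the sensitivity then grows as a power of the depth. We claim no novelty for the power law at initialization.

For training, Arora, Li and Lyu (2019) showed that scale-invariant weights tune their own learning rate as their norm grows. Li and Arora (2020) related weight decay to an increasing learning rate, and our rescaling in Sec. 3 follows their idea. Kosson, Messmer and Jaggi (2024) derived equilibrium norms from a random walk model, in terms of the gradient magnitudes.

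The closest work is that of Mehmeti-Göpel and Wand (2024). They modeled each layer by a separate recursion with a constant base gradient, and proved in this model that the relative step sizes of the layers equalize. They noted that the mechanism can break when a shortcut is added between a linear layer and the next normalization. This is the architecture considered here. A single branch is not scale invariant, and its strength changes the gradients of the other branches. This coupling produces the new exponent.

General infinite-width limits of training are available (Yang and Hu, 2021; Bordelon et al., 2024). To our knowledge, the long-time depth profile of a BN residual network has not been obtained from them. Our limit theorem uses the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011).

## 3. Gradient Propagation During Training

### 3.1 BN/ReLU/Linear Layer

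Let $n$ be the width and $B\ge4$ the batch size. An activation $y$ is an $n\times B$ matrix, whose row $y_i\in\mathbb R^B$ is feature $i$ across the batch. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. With $P=I-\mathbf 1\mathbf 1^T/B$, put

$$
Var(y)=\frac{\|yP\|^2}{n(B-1)},\qquad \nu_\varepsilon(u)=\frac{Pu}{\sqrt{|Pu|^2/B+\varepsilon}} .
$$

Thus $Var(y)$ is the batch variance averaged over the features. A layer is the map

$$
F(y)=n^{-1/2}Wx,\qquad x_i=ReLU\big(\gamma_i\nu_\varepsilon(y_i)+\beta_i\big),\qquad \beta_i=a|\gamma_i| ,
$$

with parameters $W\in\mathbb R^{n\times n}$ and $\gamma\in\mathbb R^n$. The shift ratio $a>-\sqrt{B-1}$ is fixed. The case $a=0$ is BN without a shift.

Let $f_\varepsilon(u)=P\,ReLU(\nu_\varepsilon(u)+a)$, let $D$ denote the Jacobian, and let $z$ be standard Gaussian in $\mathbb R^B$. Define

$$
c_0(\varepsilon)=\frac{E\|D\nu_\varepsilon(z)\|^2}{B-1},\quad
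c_1(\varepsilon)=\frac{E\|Df_\varepsilon(z)\|^2}{B-1},\quad
c_2(\varepsilon)=\frac{E|f_\varepsilon(z)|^2}{B-1}.
$$

Write $c_j=c_j(0)$ and $\chi=c_1/c_2$. Appendix A shows that the three functions are continuous and positive at $0$, and that $\chi>1$. For $a=0$, $\chi$ is the rate computed by Yang et al. (2019, Theorem 3.10):

$$
\chi=\frac1{B-3}\left(\frac{B-1+k'(\frac{-1}{B-1})}{1-k(\frac{-1}{B-1})}-1\right),\qquad
k(c)=\frac{\sqrt{1-c^2}+(\pi-\arccos c)\,c}{\pi}.
$$

It decreases to $\pi/(\pi-1)$ as $B$ grows, and is about $1.788$ at $B=8$.

### 3.2 Resnet and Training Rule

The network has finitely many scales of $N$ blocks each. A branch $F^m$ is a composition of $m\ge1$ layers, and every layer has its own parameters. As in Panigrahi et al. (2018), the first block of a scale has a layer on its shortcut:

$$
y_1=F(y_0)+F^m(y_0),\qquad y_L=y_{L-1}+F^m(y_{L-1})\quad(2\le L\le N).
$$

The output $y_N$ is the input of the next scale. We set

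$$
\kappa=\chi^m>1,\qquad \theta=\frac{\kappa}{1+\kappa}\in\left(\tfrac12,1\right).
$$

Initially, the entries of all matrices $W$ are independent standard Gaussians. The gains of each layer start at a positive constant, which may depend on the layer. *Standard initialization* means that all gains start at 1.

At each step we draw a fresh input and a fresh target $\xi$. They are independent standard Gaussian $n\times B$ matrices. The loss is

$$
\ell=-\sum_i\langle\xi_i,\nu_\varepsilon(y_{N,i})\rangle ,
$$

where $y_N$ belongs to the last scale. For $\varepsilon=0$, this is half the squared error of the normalized output, up to a term that does not depend on the parameters. We write $\Delta y_L=\nabla_{y_L}\ell$.

All matrices and all gains are trained by SGD with learning rate $\eta_t>0$ and weight decay $\lambda\ge0$, where $\eta_t\lambda<1$:

$$
(W,\gamma)\leftarrow(1-\eta_t\lambda)(W,\gamma)-\eta_t\nabla_{(W,\gamma)}\ell .
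$$

The schedule enters through

$$
\rho_t=\prod_{\tau<t}(1-\eta_\tau\lambda),\qquad h_t=\frac{(B-1)\,c_0\,\eta_t^2}{\rho_t^2\rho_{t+1}^2}.
$$

### 3.3 Variance Analysis

Let $\gamma_L$ be the gain vector of the last layer of branch $L$. In each scale we introduce a strength $w_L$ for branch $L$, and a strength $\bar w$ for the shortcut layer. Their initial values are the squares of the corresponding initial gains. Put

$$
S_L=\bar w+w_1+\dots+w_L .
$$

The strengths determine numbers $G_L$ by

$$
G_{L-1}=G_L\Big(1+\frac{\kappa w_L}{S_{L-1}}\Big)\quad(2\le L\le N),\qquad
G_NS_N=\begin{cases}1&\text{in the last scale,}\\ G_1^+(\chi\bar w^++\kappa w_1^+)&\text{otherwise,}\end{cases} \tag{3}
$$

where $+$ marks the next scale. They evolve by

$$
w_L(t+1)=w_L(t)+h_tG_L(t),\qquad \bar w(t+1)=\bar w(t)+h_tG_1(t). \tag{4}
$$

**Theorem 1.** *In the model of Secs. 3.1 and 3.2, fix a step $t$. Let $n\to\infty$, with convergence in probability, and then let $\varepsilon\to0$. In every scale and for $1\le L\le N$,*

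$$
\frac{|\gamma_L|^2}{n}\to\rho_t^2\,w_L(t),\qquad
\frac{|\nabla_{\gamma_L}\ell|^2}{n}\to\frac{(B-1)c_0}{\rho_t^2}\,G_L(t),
$$

$$
Var(y_L)\to c_2\rho_t^4\,S_L(t),\qquad
Var(\Delta y_L)\to\frac{c_0}{c_2\rho_t^4}\,G_L(t).
$$

The proof is in Appendix B.

### 3.4 Discussion

Eq. (3) is an exact form of (1) that holds at every step, and Eq. (4) is the feedback. The updates of the matrices have bounded rank and drop out in the limit. The change in the relative strength of a branch is therefore carried by its gains.

At standard initialization, $S_{L-1}=L$. Hence $G_{L-1}/G_L=1+\kappa/L$, and $G_L/G_1$ is of order $L^{-\kappa}$. The average of $G_L$ over a scale then exceeds $G_N$ by a factor of order $N^{\kappa-1}$.

All remaining results concern the solution of (3) and (4).

## 4. Gradient Propagation Through A Trained Scale

### 4.1 Limit Profile

Set $g_1=1$ and $s_1=2$. For $L\ge2$, define $g_L>0$ and $s_L$ by

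$$
g_L\Big(1+\frac{\kappa g_L}{s_{L-1}}\Big)=g_{L-1},\qquad s_L=s_{L-1}+g_L. \tag{5}
$$

These sequences depend only on $\kappa$.

**Theorem 2.** *Suppose that $\sum_t h_t=\infty$, which holds whenever $\sum_t\eta_t^2=\infty$. Then, for all positive initial strengths and in every scale,*

$$
\frac{G_L(t)}{G_1(t)}\to g_L,\qquad \frac{w_L(t)}{w_1(t)}\to g_L,\qquad \frac{S_L(t)}{w_1(t)}\to s_L\qquad(t\to\infty).
$$

*The limit has the following properties.*

1. *There is $C_\kappa>0$ such that $g_L\sim C_\kappa L^{-\theta}$ and $s_L\sim(1+\kappa)C_\kappa L^{1-\theta}$ as $L\to\infty$.*
2. *For every $N$, we have $\frac1N\sum_{L=1}^N g_L\le(1+\kappa)g_N$. The constant is sharp as $N\to\infty$.*
3. *If $\kappa\le7/2$, then $g_{L-1}/g_L\le L/(L-1)$ for every $L\ge2$.*

The proof is in Appendix C. It places no upper bound on the steps $h_t$.

### 4.2 Approach to the Limit

Theorem 2 keeps the depth fixed while time grows. The next result covers all depths and times together. We write $X\asymp Y$ when $X/Y$ lies between positive constants that depend only on $\kappa$. Put

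$$
H_t=\sum_{\tau<t}h_\tau,\qquad L_t=\big(1+N^{\kappa-1}H_t\big)^{1/\kappa}.
$$

**Theorem 3.** *There is $\delta=\delta(\kappa)>0$ with the following property. Assume standard initialization and $h_t\le\delta(N^{1-\kappa}+H_t)$ for all $t$. Then, in the last scale, uniformly in $N$, $t$ and $1\le L\le N$,*

$$
\frac{G_L(t)}{G_1(t)}\asymp
\begin{cases}L^{-\theta},&L\le L_t,\\[2pt] L_t^{-\theta}\,(L_t/L)^{\kappa},&L\ge L_t.\end{cases}
$$

The proof is in Appendix D.

### 4.3 Discussion

The exponent has a short informal explanation. Eq. (3) makes $G_L$ roughly proportional to $S_L^{-\kappa}$, and Eq. (4) eventually makes $w_L$ proportional to $G_L$. Hence $dS/dL\propto S^{-\kappa}$. The forward variance then grows like $L^{1/(1+\kappa)}$ rather than linearly, and $G_L$ decays like $L^{-\kappa/(1+\kappa)}$.

For $a=0$, $m=2$ and $B\ge8$, we have $2<\kappa<7/2$. Since $\kappa>2$ gives $1+\kappa/L>L/(L-1)$, the claim about (2) in the introduction follows. As $B\to\infty$, we have $\kappa\approx2.15$ and $\theta\approx0.68$. The first ratios $G_{L-1}/G_L$ are then as follows.

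| $L$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Standard initialization | 2.08 | 1.72 | 1.54 | 1.43 |
| $L/(L-1)$ | 2.00 | 1.50 | 1.33 | 1.25 |
| Limit of training | 1.65 | 1.37 | 1.25 | 1.19 |

Theorem 3 shows that the new law spreads from the first block, behind a front at $L_t$. With $h_t=\delta N^{1-\kappa}$ and no weight decay, the front needs order $N^\kappa$ steps to cross the scale. A constant learning rate with suitable weight decay gives $h_t=\delta N^{1-\kappa}(1+\delta)^t$, and then order $\log N$ steps suffice.

Finally, the relative steps $\eta_t|\nabla_{\gamma_L}\ell|/|\gamma_L|$ of the blocks of a scale have ratios tending to 1. The equalization found by Mehmeti-Göpel and Wand (2024) thus also occurs for these parameters, although no single $\gamma_L$ is scale invariant.

## 5. Rise within a Scale vs Dip between Scales

In backpropagation through a trained scale, the gradient variance rises by a factor of order $N^\theta$. We now ask whether the dip at the boundary cancels this rise. The net factor per scale is $G_N/G_N^+$. By (3), it is of order $N^{\kappa-1}$ at standard initialization.

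**Theorem 4.** *For any constant learning rate and any positive initial strengths, consecutive scales satisfy*

$$
\lim_{t\to\infty}\frac{G_N(t)}{G_N^+(t)}=\sqrt{\frac{\chi+\kappa}{g_Ns_N}}\asymp N^{\theta-1/2}.
$$

The proof is in Appendix E. The dip is thus of order $N^{-1/2}$. Since $\theta>1/2$, it does not fully cancel the rise in long scales. For the parameters of the table, training lowers the net factor from about $N^{1.15}$ to about $N^{0.18}$.

## 6. Conclusion and Future Work

We solved the feedback between branch strengths and gradient variances in infinitely wide BN residual networks with a fixed shift ratio and random targets. Gradient noise selects a unique profile, with exponent $\kappa/(1+\kappa)$. The average gradient variance of a scale is then within a constant factor of its value at the last block.

No task is learned in this setting, and we do not claim that the same exponent holds on real data. We have not treated convolutions, momentum, or training times that grow with the width. Freely trained shifts are a natural next case. Noise can then switch channels off (Zhou et al., 2020), so one strength per branch no longer describes the network, and the exponent may differ.

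## Appendix A

We verify the properties of the layer constants. We have $|\nu_\varepsilon|\le\sqrt B$ and

$$
D\nu_\varepsilon(u)=\frac{P-\nu_\varepsilon(u)\nu_\varepsilon(u)^T/B}{\sqrt{|Pu|^2/B+\varepsilon}} .
$$

So $D\nu_\varepsilon(u)$ and $Df_\varepsilon(u)$ have operator norm at most $\min(\varepsilon^{-1/2},\sqrt B/|Pu|)$. For every $\varepsilon\ge0$, the set where a coordinate of $\nu_\varepsilon$ equals $-a$ is null, because each coordinate is analytic and nonconstant on the connected set $\{Pu\neq0\}$. Also, $E|Pz|^{-2}=1/(B-3)$ is finite.

By dominated convergence, $\nu_\varepsilon$, $f_\varepsilon$ and their Jacobians converge in Gaussian $L^2$ as $\varepsilon\to0$. This gives the continuity of the $c_j$ at $0$, and shows that $f_0$ lies in the Gaussian Sobolev space.

Clearly $c_0>0$. The function $f_0$ is nonzero near $(1,0,\dots,0)$, since $a>-\sqrt{B-1}$. So $c_2>0$.

Permutation symmetry gives $Ef_0(z)=0$. The Gaussian Poincaré inequality then gives $c_1\ge c_2$, with equality only if $f_0$ is affine. A bounded affine function of mean zero vanishes. Hence $\chi>1$.

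## Appendix B

We prove Theorem 1. Fix $\varepsilon>0$. Limits are in probability as $n\to\infty$. Write $X\prec Y$ if $n^{-\alpha}X/Y\to0$ for every $\alpha>0$. With $\sigma_i=\operatorname{sign}\gamma_i$, a layer satisfies

$$
Px_i=|\gamma_i|f_\varepsilon(\sigma_iy_i).
$$

Derivatives are computed by the chain rule, with $\operatorname{sign}0=1$ and $ReLU'(0)=0$.

Let $W_t$ be the matrix of a layer at step $t$. We show by induction on $t$ that, for small enough $\varepsilon$, every layer satisfies

$$
\max_i|\gamma_i|\prec1,\qquad \frac{|\gamma|^2}n\to\mu,\qquad \operatorname{rank}(W_t-\rho_tW_0)\le tB,\qquad \|W_t\|_{op}\prec\sqrt n. \tag{6}
$$

Here $\mu$ is a constant that depends on the layer, on $t$ and on $\varepsilon$, and has a positive limit as $\varepsilon\to0$.

This holds at $t=0$. Assume it at step $t$. Then each layer has Lipschitz constant $\prec1$. The Jacobian of any activation with respect to an earlier activation, or to a gain vector, also has operator norm $\prec1$.

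**Step 1: Conditioning on the past.** Let $\mathcal F$ be generated by the data of the earlier steps, together with all products of the matrices $W_0$ and $W_0^T$ with vectors formed in those steps. The gains and the matrices $W_t-\rho_tW_0$ are $\mathcal F$-measurable.

For one layer, let $Q$ and $\Pi$ be the projections onto the orthogonal complements of the vectors multiplied by $W_0$ and by $W_0^T$, respectively. Each has corank at most $tB$. Every product reveals a Gaussian matrix in directions determined by earlier information, and leaves its orthogonal component independent. By induction over the products, $W_0-\Pi W_0Q$ is $\mathcal F$-measurable. Moreover, given $\mathcal F$, the matrices $\Pi W_0Q$ of the different layers are independent projected standard Gaussians.

Take an independent standard Gaussian matrix $W''$, and set

$$
W'=\Pi W_0Q+(W''-\Pi W''Q).
$$

The matrices $W'$ of the different layers are standard Gaussian, and are independent of each other and of $\mathcal F$. We obtain

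$$
W_t=\rho_tW'+R,\qquad \operatorname{rank}R\le3tB,\qquad \|R\|_{op}\prec\sqrt n,
$$

where $R$ is determined by $\mathcal F$ and by the $W'$ of its own layer.

**Step 2: Reduction to a forward pass.** Let $J$ be the Jacobian of the normalized output with respect to an activation $y_L$ or a gain vector. The corresponding gradient is $-J^T\xi$. Let $\zeta$ be an independent standard Gaussian perturbation of that activation or gain vector.

Given $J$, the variables $\|J^T\xi\|^2$ and $\|J\zeta\|^2$ have the same law, since $J$ and $J^T$ have the same nonzero singular values. It therefore suffices to find the limit of $\|J\zeta\|^2/n$. A dot will denote the derivative in the direction $\zeta$.

**Step 3: The matrix $R$ is negligible.** Condition on $\mathcal F$ and on all $W'$, and let $v$ be a fixed unit vector. The vector $v^TxP$ is a function of the fresh Gaussian input, with Lipschitz constant $\prec1$. Its mean is zero, because the network commutes with permutations of the batch. The Poincaré inequality gives $|v^TxP|\prec1$.

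If we also condition on the input, the entries of $v^T\dot xP$ are centered Gaussians with variance $\prec1$. Applying both bounds to the right singular vectors of $R$, we get

$$
\big\|n^{-1/2}R\,[xP,\dot xP]\big\|\prec1. \tag{7}
$$

**Step 4: One layer.** Let $\omega_i=1+\sum_{\text{layers}}\gamma_i^2$. By (6), $\max_i\omega_i\prec1$ and $\frac1n\sum_i\omega_i$ converges. We say that $(y,\dot y)$ has *type* $(V,U)$ if

$$
[yP,\dot yP]=[\sqrt V\,ZP,\sqrt U\,Z'P]+e,\qquad \frac1n\sum_i\omega_i|e_i|^2\to0,
$$

where $[Z,Z']$ is a standard Gaussian $n\times2B$ matrix independent of $\mathcal F$. The network input has type $(1,0)$.

Suppose that the input of a layer has type $(V,U)$ with $V>0$. Consider the empirical law of the pairs $(\sigma_iPy_i,\sigma_iP\dot y_i)$, with weights $\gamma_i^2/|\gamma|^2$. It converges to $N(0,VP)\otimes N(0,UP)$ in the quadratic Wasserstein distance. For $e=0$, this follows from Chebyshev's inequality given $\mathcal F$, since the largest weight tends to zero. The error $e$ moves the empirical law by $o(1)$ in that distance. The same holds with equal weights.

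Consequently, the averages of almost everywhere continuous functions of at most quadratic growth converge. We apply this to the entries of the Gram matrix

$$
\Sigma_n=\tfrac1n[xP,\dot xP]^T[xP,\dot xP].
$$

The off-diagonal block of its limit vanishes, because $\dot x_i$ is linear in $\dot y_i$. The diagonal blocks are multiples of $P$, by permutation symmetry. Since $f_\varepsilon(\sqrt V u)=f_{\varepsilon/V}(u)$, we find

$$
\Sigma_n\to\Sigma=\mu\,\operatorname{diag}\Big(c_2(\varepsilon/V)P,\ c_1(\varepsilon/V)\tfrac UV P\Big).
$$

Write $n^{-1/2}[xP,\dot xP]=O\Sigma_n^{1/2}$, where $O$ has orthonormal columns. The matrix $O$ does not involve the $W'$ of the present layer. So $W'O$ is standard Gaussian, and is independent of $\mathcal F$, the input, $\zeta$ and all earlier layers. The centered output pair equals

$$
\rho_tW'O\,\Sigma^{1/2}+\rho_tW'O\,(\Sigma_n^{1/2}-\Sigma^{1/2})+n^{-1/2}R\,[xP,\dot xP].
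$$

The second term is an admissible error $e$, since $\frac1n\sum_i\omega_i|(W'O)_i|^2$ is bounded in probability. The third is admissible by (7). Thus the layer maps types by

$$
(V,U)\mapsto\rho_t^2\mu\,\Big(c_2(\varepsilon/V),\ c_1(\varepsilon/V)\tfrac UV\Big). \tag{8}
$$

If $\zeta$ perturbs the gains of this layer, then $P\dot x_i=\zeta_i\sigma_if_\varepsilon(\sigma_iy_i)$. We repeat the argument for the pairs $(\sigma_iPy_i,\sigma_i\zeta_i)$, with weights proportional to $\gamma_i^2$, $|\gamma_i|$ and $1$ for the three blocks of $\Sigma_n$. The output has type

$$
\rho_t^2\,c_2(\varepsilon/V)\,(\mu,\,1). \tag{9}
$$

The independence of $W'O$ shows that types add when a branch joins its shortcut. At the final normalization, an input of type $(V,U)$ gives

$$
\|J\zeta\|^2/n\to(B-1)\,c_0(\varepsilon/V)\,U/V. \tag{10}
$$

**Step 5: The whole network.** All limits are obtained from finitely many applications of these rules. At $\varepsilon=0$, every $V$ that occurs is positive. By Appendix A, this remains true for small $\varepsilon$, and the limits are continuous at $\varepsilon=0$. We now evaluate them there.

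Define $w_L=\mu/\rho_t^2$ for the last layer of branch $L$, and define $\bar w$ likewise. By (8), $y_L$ has $V=c_2\rho_t^4S_L$, and each layer multiplies $U/V$ by $\chi$. So a block $L\ge2$ multiplies $U$ by $1+\kappa w_L/S_{L-1}$. The first block of the next scale multiplies it by $(\chi\bar w^++\kappa w_1^+)/S_N$.

The perturbation $\dot y_L=\zeta$ starts with $U=1$. By (10) and Step 2,

$$
\frac{\|\Delta y_L\|^2}{n}\to\frac{(B-1)c_0}{c_2\rho_t^4}\,G_L,
$$

with $G_L$ given by (3). Adding a constant to a row of $y_L$ does not change the loss, so $\Delta y_LP=\Delta y_L$. This gives the limit of $Var(\Delta y_L)$.

By (9), a perturbation of $\gamma_L$ reaches $y_L$ with $U=c_2\rho_t^2$. This gives the limit of $|\nabla_{\gamma_L}\ell|^2/n$.

**Step 6: The update.** Given $J$, the vector $\nabla_\gamma\ell=-J^T\xi$ is a centered Gaussian whose covariance has norm $\prec1$. Hence its largest entry is $\prec1$, and $|\langle\gamma,\nabla_\gamma\ell\rangle|\prec\sqrt n$. In every layer, the new value of $\mu$ is therefore

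$$
(1-\eta_t\lambda)^2\mu+\eta_t^2\lim_{n\to\infty}|\nabla_\gamma\ell|^2/n .
$$

For the last layers of the branches and for the shortcut layer, we let $\varepsilon\to0$ and divide by $\rho_{t+1}^2$. This gives (4).

Finally, $\nabla_W\ell=n^{-1/2}\Delta\,x^T$, where $\Delta$ is the gradient at the output of the layer. This matrix has rank at most $B$. Its norm is $\prec\sqrt n$, because $\|\Delta\|\prec\sqrt n$ and $\|x\|\prec\sqrt n$. So (6) holds at step $t+1$. ∎

## Appendix C

We prove Theorem 2.

**Growth.** Since $\kappa\ge\chi>1$, Eq. (3) gives $G_{L-1}S_{L-1}\ge G_LS_L$ and $G_NS_N\ge G_1^+S_1^+$. Hence $G_LS_L\ge1$ in every scale. By (4),

$$
S_1(t+1)^2=(S_1(t)+2h_tG_1(t))^2\ge S_1(t)^2+4h_t .
$$

So $S_1\to\infty$. As $\bar w-w_1$ is constant, $w_1\to\infty$ and $S_1/w_1\to2$.

**Convergence.** Put $r_L=G_L/G_1\in(0,1]$ and $u_L=w_L/w_1$. We use induction on $L$, the case $L=1$ being done. Suppose that $r_{L-1}\to g_{L-1}$ and $S_{L-1}/w_1\to s_{L-1}$. With $c=\kappa/s_{L-1}$, Eq. (3) gives

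$$
r_L=\frac{g_{L-1}+o(1)}{1+(c+o(1))u_L}.
$$

Let $\underline u$ and $\overline u$ be the lower and upper limits of $u_L$. By (4), the ratio of the increments of $w_L$ and $w_1$ is $r_L$. The Stolz–Cesàro inequalities give

$$
\liminf r_L\le\underline u\le\overline u\le\limsup r_L\le1.
$$

Therefore

$$
\overline u\,(1+c\,\underline u)\le g_{L-1}\le\underline u\,(1+c\,\overline u).
$$

The product $c\,\underline u\,\overline u$ occurs at both ends, so $\overline u\le\underline u$. Thus $u_L$ converges to the positive root of $u(1+cu)=g_{L-1}$, which is $g_L$. It follows that $r_L\to g_L$ and $S_L/w_1\to s_L$.

**Properties 1 and 2.** Let $p_L=s_L/g_L-1$. Then $p_1=1$, and $p_L=s_{L-1}/g_L$ for $L\ge2$. Eq. (5) becomes

$$
\frac{g_{L-1}}{g_L}=1+\frac\kappa{p_L},\qquad \frac{p_L^2}{p_L+\kappa}=p_{L-1}+1. \tag{11}
$$

The second identity says that

$$
p_L-p_{L-1}=1+\kappa-\frac{\kappa^2}{p_L+\kappa}\in[1,1+\kappa].
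$$

So $p_L\ge L$, and then $p_L=(1+\kappa)L+O(\log L)$. It follows that

$$
\frac{g_{L-1}}{g_L}=1+\frac\theta L+O\Big(\frac{\log L}{L^2}\Big).
$$

The error is summable, so $g_L\sim C_\kappa L^{-\theta}$. Since $s_L=(p_L+1)g_L$, Property 1 follows.

Moreover, $p_N+1\le2+(N-1)(1+\kappa)\le(1+\kappa)N$, and $\sum_{L\le N}g_L=s_N-1$. This gives the inequality in Property 2. Its sharpness follows from Property 1.

**Property 3.** We must show that $p_L\ge\kappa(L-1)$. The function $p^2/(p+\kappa)$ is increasing for $p>0$. By (11), the claim is equivalent to

$$
p_{L-1}+1\ge\kappa(L-2)+\kappa/L .
$$

For $L=2$ this reads $2\ge\kappa/2$, which holds.

For $L=3$ we have $p_2=1+\sqrt{1+2\kappa}$, so it reads $2+\sqrt{1+2\kappa}\ge4\kappa/3$. This holds at $\kappa=1$ and at $\kappa=7/2$, and between them by concavity.

For $L\ge4$ it follows by induction, since $\kappa/L\le1$. ∎

## Appendix D

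We prove Theorem 3. Constants $c,C>0$ depend only on $\kappa$. Put $\Lambda_t=w_1(t)=\bar w(t)$ and $r_L=G_L/G_1$. We use the identity $\kappa(1-\theta)=\theta$.

By (3), $G_L$ decreases in $L$. By (4) and standard initialization, $w_L$ is nonincreasing in $L$. Hence $d_L=w_L/S_{L-1}\le1/L$. We have

$$
1+\kappa d_L\le(1+d_L)^\kappa\le(1+\kappa d_L)\,e^{\kappa^2d_L^2/2},\qquad 1+d_L=S_L/S_{L-1}.
$$

Multiplying over the blocks gives, at all times,

$$
(2\Lambda_t/S_L)^\kappa\le r_L\le e^{\kappa^2/2}(2\Lambda_t/S_L)^\kappa. \tag{12}
$$

Also, by (4),

$$
w_L(t)=1+\sum_{\tau<t}(\Lambda_{\tau+1}-\Lambda_\tau)\,r_L(\tau). \tag{13}
$$

Call $t$ *good* if $\Lambda_{\tau+1}\le2\Lambda_\tau$ for all $\tau<t$. Time 0 is good. Let $t$ be good, so that all earlier times are good as well.

**Lower bound on $S_L$.** For $\tau<t$, Eq. (12) gives $r_L(\tau)\ge(\Lambda_{\tau+1}/S_L(t))^\kappa$, since $S_L$ increases with time. As $S_L\ge1$, Eq. (13) yields

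$$
w_L(t)\ge S_L(t)^{-\kappa}\Big(1+\int_1^{\Lambda_t}x^\kappa\,dx\Big)\ge\frac{\Lambda_t^{1+\kappa}}{(1+\kappa)S_L(t)^\kappa}.
$$

Together with $S_L\ge Lw_L$, this gives $S_L(t)\ge c\Lambda_tL^{1-\theta}$.

**Upper bound on $S_L$.** Inserting the lower bound into (12) gives $r_L(\tau)\le CL^{-\theta}$ for all $\tau\le t$. By (13), $w_L(t)\le1+C\Lambda_tL^{-\theta}$. We sum over the blocks, using $\theta<1$. Since also $S_L\ge L$, we obtain

$$
S_L(t)\asymp L+\Lambda_tL^{1-\theta},\qquad r_L(t)\asymp\min\{L^{-\theta},(\Lambda_t/L)^\kappa\}. \tag{14}
$$

**Relation to the learning rates.** In the last scale, $1/G_1=r_NS_N$. By (12) and (14),

$$
1/G_1(t)\asymp\phi(\Lambda_t),\qquad \phi(x)=x^\kappa(N+xN^{1-\theta})^{1-\kappa}.
$$

The function $\phi$ is increasing and satisfies $\phi(2x)\le2^\kappa\phi(x)$. Also, $\int_0^1\phi\asymp N^{1-\kappa}$. Since $h_\tau=(\Lambda_{\tau+1}-\Lambda_\tau)/G_1(\tau)$, we get

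$$
N^{1-\kappa}+H_t\asymp\int_0^{\Lambda_t}\phi(x)\,dx\asymp\Lambda_t\phi(\Lambda_t)\asymp\frac{\Lambda_t}{G_1(t)}. \tag{15}
$$

The hypothesis on $h_t$ now gives $\Lambda_{t+1}-\Lambda_t=h_tG_1(t)\le C\delta\Lambda_t$, where $C$ does not depend on $\delta$. With $\delta=1/C$, time $t+1$ is good. Hence all times are good.

**Position of the front.** Multiplying (15) by $N^{\kappa-1}$ gives

$$
L_t^\kappa\asymp\Lambda_t^{1+\kappa}\,(1+\Lambda_tN^{-\theta})^{1-\kappa},
$$

and the right side increases with $\Lambda_t$.

If $\Lambda_t\le N^\theta$, then $\Lambda_t\asymp L_t^\theta$. Since $\kappa\theta=\kappa-\theta$, Eq. (14) is the claimed estimate.

If $\Lambda_t\ge N^\theta$, then $L_t\ge cN$. Both (14) and the claimed expression are then of order $L^{-\theta}$ for all $L\le N$. ∎

## Appendix E

We prove Theorem 4. Put $T=G_NS_N$. By (3) and Theorem 2,

$$
\frac{T}{T^+}=\frac{G_1^+(\chi\bar w^++\kappa w_1^+)}{G_N^+S_N^+}\to A:=\frac{\chi+\kappa}{g_Ns_N}.
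$$

Since $T=1$ in the last scale, $T\to A^j$ in a scale that is followed by $j$ others. Summing (4) over such a scale, we find that $X=S_N$ satisfies

$$
X(t+1)=X(t)+\frac{h_tb_t}{X(t)},\qquad b_t=T\,\frac{G_1+\sum_{L=1}^NG_L}{G_N}\to b=\frac{A^js_N}{g_N}.
$$

Suppose first that $\lambda=0$. Then $h_t=h_0$ and $X\to\infty$. The increments of $X^2$ tend to $2h_0b$, so $X(t)\sim\sqrt{2h_0bt}$.

Suppose next that $\lambda>0$, and let $q=1-\eta\lambda$. Then $h_t=h_0q^{-4t}$, and $Y_t=q^{2t}X(t)$ satisfies

$$
Y_{t+1}=q^2\big(Y_t+h_0b_t/Y_t\big).
$$

We have $Y_{t+1}\ge2q^2\sqrt{h_0b_t}$, so $Y_t$ is bounded away from zero. It is then bounded above, because $q<1$. In the variable $\log Y$, the map has derivative $(Y^2-h_0b_t)/(Y^2+h_0b_t)$. It is therefore a uniform contraction on compact intervals. Since $b_t\to b$, the sequence $Y_t$ converges to the fixed point $q\sqrt{h_0b/(1-q^2)}$ of the limiting map.

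In both cases, $X/X^+\to\sqrt{b/b^+}=\sqrt A$. Hence

$$
\frac{G_N}{G_N^+}=\frac{T}{T^+}\cdot\frac{X^+}{X}\to\sqrt A .
$$

Finally, $A\asymp N^{2\theta-1}$ by Property 1 of Theorem 2. ∎
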